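\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,hyperref}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\PP}{\mathscr{P}_2}
\newcommand{\E}{\mathcal{E}}
\newcommand{\GG}{\mathcal{G}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\TT}{\mathcal{T}}
\newcommand{\eps}{\varepsilon}
\newcommand{\id}{\operatorname{Id}}
\newcommand{\dv}{\operatorname{div}}

\newtheorem{definition}{Definition}[section]
\newtheorem{remark}[definition]{Remark}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{theorem}[definition]{Theorem}

\title{Linear Optimal Transport Embedding: Sharp separation thresholds for perturbed shifts and scalings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Linear Optimal Transportation (LOT) represents a distribution by its optimal transport map from a fixed reference, so that linear classifiers can be applied to distributions. Moosm\"uller and Cloninger proved that two classes, generated from two templates by $\eps$-perturbed shifts and scalings, become linearly separable once their Wasserstein distance exceeds a threshold of order $\eps^{2/15}$. Recent stability estimates lower this to $\eps^{1/3}$. In this paper we determine the optimal threshold. For fixed templates it has order $\eps$, and this holds for every absolutely continuous reference, with no regularity or compactness assumptions. Uniformly over templates with bounded density and support, and for the uniform reference on a convex body, it has order exactly $(\eps/\log(1/\eps))^{1/3}$ in every dimension $n\geq2$. The same rate gives the sharp error between LOT distance and Wasserstein distance. Finally, if the reference is the Wasserstein midpoint of the normalized templates, then $9\eps$ suffices in every dimension.\\
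Keywords: Optimal transport, linear separability, Brenier maps, quantitative stability\\
2020 Math Subject Classification: 49Q22, 35J96, 68T10
\end{abstract}

\section{Introduction}

In many supervised learning problems each data point is a probability measure on $\RR^n$, such as an image or a population of cells. To use a linear classifier, one first needs an embedding of measures into a Hilbert space. Linear Optimal Transportation (LOT) \cite{wang13} fixes a reference measure $\sigma$ and sends $\rho$ to the optimal transport map $T_\rho$ from $\sigma$ to $\rho$.

LOT turns convex families of shifts and scalings of a template into convex sets. For $n=1$ it does the same for increasing maps \cite{park18}. Moosm\"uller and Cloninger \cite{MC} studied convex families of transformations that are only $\eps$-close to shifts and scalings. Their main theorem \cite[Theorem 4.4]{MC} states that two compact classes of this kind are linearly separable if their $W_2$-distance exceeds a threshold $\delta$. When $\sigma$ is uniform on a convex body, they obtain $\delta=O(\eps^{2/15})$, with a constant involving the suprema of the template densities. Under the hypotheses of Caffarelli's regularity theorem they obtain $\delta=O(\eps^{1/2})$, with a constant involving the transport maps of the templates.

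These exponents come from the estimates $\|T_\rho-T_\mu\|_\sigma\leq CW_2(\rho,\mu)^\alpha$ of \cite{MDC,gigli}, and any better estimate can be substituted. For uniform references, $\alpha$ was raised to $1/6$ in \cite{DM}, to $1/4$ in \cite{merigot26}, and to $1/3$ in \cite{openai}; see \cite{LM,ruan,WW} for other proofs and log-concave references. Discrete targets show that $1/3$ is sharp. In the regular case one has $\alpha=1$ \cite{manole}. The literature therefore yields $\delta=O(\eps^{1/3})$ for rough templates and $\delta=O(\eps)$ for regular ones. For a general reference this approach yields no rate, because every H\"older estimate can fail \cite{letrouit}. Shearings and other choices of reference are studied in \cite{KKCM}, which we discuss in Remark \ref{rem:KKCM}.

\subsection{Main contributions}

\begin{itemize}
\item For fixed templates, we obtain the linear rate with no regularity at all.
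\begin{theorem}[Informal Statement of Theorems \ref{thm:linear} and \ref{thm:midpoint}]
For every absolutely continuous reference and every pair of templates, $\delta=C\eps$ guarantees linear separability. For a suitable reference one can take $C=9$. For no reference can one take $C<1$.
\end{theorem}
\item When the constant may depend on the templates only through bounds on density and support, as in the first case of \cite{MC}, we find the exact rate.
\begin{theorem}[Informal Statement of Theorems \ref{thm:isometry}, \ref{thm:uniform} and \ref{thm:sharp}]
Let $\sigma$ be uniform on a convex body and $n\geq2$. The optimal uniform threshold and the largest error between LOT distance and $W_2$ within a class both have order $(\eps/\log(1/\eps))^{1/3}$.
\end{theorem}
\item The second result rests on a new stability estimate (Theorem \ref{thm:stability}). A density bound on just one of the two targets improves the one-third estimate by a logarithmic factor.
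\end{itemize}

\section{Preliminaries: Optimal transport}

Let $\PP$ be the set of probability measures on $\RR^n$ with finite second moment. We write $\|\cdot\|_\mu$ and $\langle\cdot,\cdot\rangle_\mu$ for the norm and inner product of $L^2(\mu)$, and $g_\sharp\mu$ for the pushforward. The Lebesgue measure of a set $A$ is $|A|$. The squared Wasserstein distance $W_2(\mu,\nu)^2$ is the least value of $\int|x-y|^2d\pi$ over couplings $\pi$ of $\mu$ and $\nu$. In particular,
\begin{equation}\label{eq:push}
W_2(g_\sharp\mu,h_\sharp\mu)\leq\|g-h\|_\mu .
\end{equation}
We use two classical theorems.

\begin{theorem}[\cite{brenier}]\label{thm:brenier}
Let $\sigma,\rho\in\PP$ with $\sigma$ absolutely continuous. The optimal coupling is unique and is induced by a map $T_\rho=\nabla\varphi_\rho$. This is the only gradient of a convex function that pushes $\sigma$ to $\rho$. The map $\rho\mapsto T_\rho$ is continuous from $(\PP,W_2)$ to $L^2(\sigma)$.
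\end{theorem}

\begin{theorem}[\cite{caffarelli,urbas}]\label{thm:regularity}
Let $\Omega,Y$ be bounded, smooth, uniformly convex domains. If $\sigma$ and $\rho$ have smooth positive densities on $\overline\Omega$ and $\overline Y$, then $\varphi_\rho\in C^\infty(\overline\Omega)$, $D^2\varphi_\rho>0$ on $\overline\Omega$, and $T_\rho:\overline\Omega\to\overline Y$ is a diffeomorphism.
\end{theorem}

\section{The LOT embedding and its stability}

The reference $\sigma\in\PP$ is always absolutely continuous, and the LOT embedding is $F_\sigma(\rho)=T_\rho$. For $1\leq R\leq\infty$ let $\E_R$ be the set of maps $h(x)=cx+a$ with $a\in\RR^n$ and real $0<c\leq R$. Theorem \ref{thm:brenier} and \eqref{eq:push} give the familiar properties
\begin{equation}\label{eq:basic}
T_{h_\sharp\rho}=h\circ T_\rho\quad(h\in\E_\infty),\qquad W_2(\rho,\rho')\leq\|T_\rho-T_{\rho'}\|_\sigma .
\end{equation}
Shifting or scaling $\sigma$ changes $F_\sigma$ only by a linear isometry.

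For $R<\infty$ let $\TT_{M,R}$ be the set of probability measures supported in $\overline B(0,R)$ with density at most $M$. Put
\[
\omega(t)=t+\left(\frac{t}{\log(3+1/t)}\right)^{1/3},\qquad \omega(0)=0 .
\]
The function $\omega(t)$ is increasing and $\omega(t)/t$ is decreasing.

\begin{theorem}\label{thm:stability}
Let $\sigma$ be uniform on a bounded open convex set $\Omega\subset\RR^n$, $n\geq2$. There is $C=C(\Omega,M,R)$ such that for all $\mu\in\TT_{M,R}$ and all $\rho\in\PP$,
\[
\|T_\rho-T_\mu\|_\sigma\leq C\,\omega\big(W_2(\rho,\mu)\big).
\]
\end{theorem}
\begin{proof}
See Section \ref{sec:regularity}.
\end{proof}

The support of $\mu$ may be disconnected and its density may vanish, so $T_\mu$ need not be continuous.

\section{Geometry of perturbed classes in LOT space}\label{sec:geometry}

For a template $\mu$ and $\eps>0$, consider the tube
\[
\GG_{\mu,R,\eps}=\{g\in L^2(\mu):\|g-h\|_\mu\leq\eps\text{ for some }h\in\E_R\}.
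\]
A subset $\GG$ generates the class $\GG\star\mu=\{g_\sharp\mu:g\in\GG\}$. Two sets $A,A'\subset L^2(\sigma)$ are \emph{linearly separable} if $\sup_A\langle w,\cdot\rangle_\sigma<\inf_{A'}\langle w,\cdot\rangle_\sigma$ for some $w$.

\begin{definition}\label{def:sufficient}
A number $\delta$ is \emph{sufficient} for $(\sigma,\mu,\nu,R,\eps)$ if $F_\sigma(\GG\star\mu)$ and $F_\sigma(\GG'\star\nu)$ are linearly separable whenever $\GG\subset\GG_{\mu,R,\eps}$ and $\GG'\subset\GG_{\nu,R,\eps}$ are nonempty convex sets with
\begin{equation}\label{eq:apart}
W_2(g_\sharp\mu,g'_\sharp\nu)>\delta\qquad\text{for all }g\in\GG,\ g'\in\GG'.
\end{equation}
\end{definition}

In \cite[Theorem 4.4]{MC} one has $\GG=\GG'$, the classes are compact, and the shifts and scalings are bounded. Perturbations are measured there in the Lebesgue $L^2$-norm. For densities bounded by $M$, this is covered by our definition with $M^{1/2}\eps$ in place of $\eps$.

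\subsection{Comparison with the Wasserstein distance}

The following improves the bound $O(\eps^{2/15})$ of \cite[Theorem 4.1]{MC}.

\begin{theorem}\label{thm:isometry}
Let $\sigma$ be as in Theorem \ref{thm:stability}. There is $C=C(\Omega,M,R)$ such that for $\mu\in\TT_{M,R}$ and $\rho,\rho'\in\GG_{\mu,R,\eps}\star\mu$,
\[
0\leq\|F_\sigma(\rho)-F_\sigma(\rho')\|_\sigma-W_2(\rho,\rho')\leq C\omega(\eps).
\]
\end{theorem}
\begin{proof}
This follows from Theorem \ref{thm:stability}; see Section \ref{sec:proofs}.
\end{proof}

\subsection{Sharp linear separability results}

We begin with the threshold that is uniform in the templates.

\begin{theorem}\label{thm:uniform}
Let $\sigma$ be as in Theorem \ref{thm:stability}. There is $C=C(\Omega,M,R)$ such that $\delta=C\omega(\eps)$ is sufficient for $(\sigma,\mu,\nu,R,\eps)$, for all $\mu,\nu\in\TT_{M,R}$ and all $\eps>0$.
\end{theorem}

A support bound is also implicit in the first case of \cite{MC}, since the estimate of \cite{MDC} requires one. Once the constant may depend on the templates, all such hypotheses can be dropped and the rate becomes linear.

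\begin{theorem}\label{thm:linear}
Let $n\geq1$, let $\sigma\in\PP$ be absolutely continuous, and let $\mu,\nu\in\PP$ be any measures other than Dirac masses. There is $C=C(\sigma,\mu,\nu)$ such that $\delta=C\eps$ is sufficient for $(\sigma,\mu,\nu,\infty,\eps)$, for all $\eps>0$.
\end{theorem}

\begin{remark}\label{rem:constant}
Let $\bar\mu,\bar\nu$ be the \emph{normalized} templates, shifted and scaled to have mean $0$ and second moment $1$. Put
\[
\Delta=\|T_{\bar\nu}-T_{\bar\mu}\|_\sigma,\qquad
u_1=\frac{\id-\int x\,d\sigma}{\|\id-\int x\,d\sigma\|_\sigma},\qquad
\kappa=\tfrac12\langle u_1,T_{\bar\mu}+T_{\bar\nu}\rangle_\sigma .
\]
Choose $r>0$ such that $F_\sigma$ maps the $W_2$-balls of radius $r$ about $\bar\mu$ and $\bar\nu$ into the balls of radius $\Delta/4$ about $T_{\bar\mu}$ and $T_{\bar\nu}$. If $\Delta=0$, take $r=1$. The proof gives
\[
C=3+12\kappa^{-1}(1+1/r).
\]
Thus stability of $F_\sigma$ is used at a single scale. It affects the constant but not the rate, and the theorem covers even the unstable references of \cite{letrouit}.
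\end{remark}

By Theorem \ref{thm:sharp} below, this constant cannot in general be independent of the templates. It can be if the reference is adapted to them. Barycenters have been proposed as references on heuristic grounds \cite{pylot}, and the next result supports this choice for two classes.

\begin{theorem}\label{thm:midpoint}
Let $\mu,\nu\in\PP$ be absolutely continuous. Let $\sigma$ be the law of $(Z+Z')/2$, where $(Z,Z')$ is the optimal coupling of $\bar\mu$ and $\bar\nu$. Then $\delta=9\eps$ is sufficient for $(\sigma,\mu,\nu,\infty,\eps)$, for all $\eps>0$.
\end{theorem}

This $\sigma$ is absolutely continuous by \cite{mccann}. The three theorems are proved in Section \ref{sec:proofs}.

\section{Examples: Optimality of the thresholds}\label{sec:examples}

In each example, a point of one embedded class is the average of two points of the other. This rules out linear separability.

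\begin{theorem}\label{thm:sharp}
\begin{enumerate}
\item For absolutely continuous $\sigma,\mu,\nu\in\PP$ and any $R,\eps$, no $\delta<\eps$ is sufficient.
\item Let $\sigma$ be as in Theorem \ref{thm:stability}. There are $R,c>0$ such that for every small $\eps$ one can find $\mu,\nu\in\TT_{1,R}$ for which $c\,\omega(\eps)$ is not sufficient, even with $\GG=\GG'$ a line segment. For the same $\mu$, the error in Theorem \ref{thm:isometry} can exceed $c\,\omega(\eps)$.
\end{enumerate}
\end{theorem}

\begin{proof}
1. Let $\gamma$ be a centered Gaussian with second moment $1$, and choose maps with $S_\sharp\mu=S'_\sharp\nu=\gamma$. For $0<\eps'<\eps$ and $b\in\RR^n$ put
\[
\GG=\{t(S+b):|t|\leq\eps'\},\qquad\GG'=\{\eps'S'\}.
\]
Comparison with $cx+tb$ and $cx$, for small $c$, shows that these sets lie in the tubes. The embedded classes are $\{|t|T_\gamma+tb\}$ and $\{\eps'T_\gamma\}$, and the latter point is the average of the points with $t=\pm\eps'$. The squared Wasserstein distances between the classes are
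\[
(\eps'-|t|)^2+t^2|b|^2\geq\eps'^2|b|^2/(1+|b|^2).
\]
Now let $\eps'\to\eps$ and $|b|\to\infty$.

2. As in the discrete examples of \cite{openai,WW}, the instability will sit in a thin layer. To keep the densities bounded we cut the layer into logarithmically many boxes. We may assume $(-1,1)^n\subset\Omega\subset(-L,L)^n$. Write $x=(x_1,x_2,x'')$. Constants depend only on $\Omega$.

\emph{The potential.} For a large integer $m$ put $\ell=1/m$, $\eta=\exp(-m)$ and $t_j=(2j-1)\ell-1$, $j\in\mathbb Z$. Write $t=x_2-t_j$ where $|x_2-t_j|\leq\ell$. Let $r(s)=\max\{|s|,\eta/\ell\}$ and $P=r/(r+\ell)$. Let $A$ be an even $C^1$ function with $A''=3/P+\eta^{-1}1_{(-\eta,\eta)}$. Define the continuous function
\[
\varphi(x)=A(x_1)+\tfrac12x_2^2-\tfrac12\big(1-P(x_1)\big)t^2+\tfrac12|x''|^2 .
\]
It is smooth off the hyperplanes $|x_1|=\eta$, $|x_1|=\eta/\ell$ and $|t|=\ell$. Across these, its normal derivative has nonnegative jumps. Elsewhere its Hessian in $(x_1,x_2)$ is
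\[
\begin{pmatrix}A''+P''t^2/2&P't\\P't&P\end{pmatrix}.
\]
Since $0<P<1$, $|P'|\leq1/\ell$ and $P''\geq-2/\ell^2$, the determinant is at least $3-1-1=1$. Hence $\varphi$ is strictly convex and $\det D^2\varphi\geq1$ almost everywhere. Its gradient is bounded on $\Omega$ independently of $m$, because on $(-L,L)$
\[
|A'|\leq1+3L+3\ell\big(1+\log(L\ell/\eta)\big)\leq C .
\]
In the slab $|x_1|<\eta$ we have
\[
\nabla\varphi=(\alpha x_1/\eta,\ t_j+P_0t,\ x''),\qquad \alpha=1+3(\eta+\ell^2),\quad P_0=\frac{\eta}{\eta+\ell^2}.
\]
Outside the slab, $|\partial_1\varphi|\geq\alpha$.

\emph{The perturbation.} For $1\leq j\leq m$ consider the boxes
\[
Q_j=(-\eta,\eta)\times(t_j-\ell,t_j+\ell)\times(-1,1)^{n-2},\qquad Q_j'=\nabla\varphi(Q_j).
\]
Fix a nonzero $\zeta\in C_c^\infty((-1,1)^n)$ that is odd in its second variable and has $\|D^2\zeta\|\leq1/4$. Put $u=\eta\,\zeta(x_1/\eta,t/\ell,x'')$ on each $Q_j$, and $u=0$ elsewhere. On $Q_j$,
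\[
\pm D^2u\leq\tfrac14\operatorname{diag}(1/\eta,\eta/\ell^2,\eta,\dots,\eta)\leq\tfrac12D^2\varphi .
\]
So $\varphi\pm u$ are strictly convex, with Hessian determinant at least $2^{-n}$. As $|\Omega|\geq2^n$, the measures $\mu_\pm=\nabla(\varphi\pm u)_\sharp\sigma$ and $\nu=\nabla\varphi_\sharp\sigma$ lie in $\TT_{1,R}$ for a fixed $R$. We take $\mu=\mu_+$.

By monotonicity along coordinate lines, $\nabla(\varphi\pm u)$ maps $Q_j$ into $Q_j'$. Let $g$ be the reflection $y_2\mapsto2t_j-y_2$ on each $Q_j'$, and the identity elsewhere. Since $\zeta$ is odd, $g_\sharp\mu_+=\mu_-$. The map $g$ moves points by at most $2P_0\ell\leq2m\eta$, and only on a set of mass at most $\eta$ under $\mu$ and $\nu$. Thus
\[
\|g-\id\|_\mu,\ \|g-\id\|_\nu\leq\eps_m:=2m\eta^{3/2}.
\]
Let $\GG=\GG'$ be the segment from $\id$ to $g$. The embedded classes are not separable, since $T_\nu=(T_{\mu_+}+T_{\mu_-})/2$.

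\emph{The distance.} Maps in $\GG$ preserve the first coordinate. The distance between the classes is therefore at least $W_2(\mu^1,\nu^1)$, where $\mu^1,\nu^1$ are the first marginals. These agree outside $(-\alpha,\alpha)$ and give that interval mass at most $C\eta$. Their monotone coupling moves mass only within the interval. By oddness, their second moments differ by $\|\partial_1u\|_\sigma^2=c_1\eta$, with $c_1>0$ independent of $m$. Cauchy--Schwarz gives
\[
c_1\eta\leq2\alpha(C\eta)^{1/2}\,W_2(\mu^1,\nu^1).
\]
So the classes are at least $c\sqrt\eta$ apart. Also $\|T_{\mu_+}-T_{\mu_-}\|_\sigma\geq2\sqrt{c_1\eta}$, while $W_2(\mu_+,\mu_-)\leq\eps_m$. Given $\eps$, choose $m$ with $\eps_m\leq\eps<\eps_{m-1}$. Then $\omega(\eps)\leq C\sqrt\eta$, and both claims follow.
\end{proof}

\begin{remark}\label{rem:KKCM}
Theorems 14 and 15 of \cite{KKCM} (arXiv numbering) state separation results under a gap of $2\eps$ between the unperturbed classes, for an arbitrary reference and for $\sigma=\mu$ respectively. By \eqref{eq:basic}, such a gap keeps the embedded classes at positive distance. It does not provide a separating hyperplane. For a fixed reference this is shown by Theorem \ref{thm:sharp}.

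For $\sigma=\mu$, let $\lambda_v$ be uniform on $B(v,\eta)\cup B(-v,\eta)$. Take $\mu=\lambda_{\eps e_1}$, $\nu=\lambda_{e_2}$, and the $\eps$-perturbations $\nu_\pm=\lambda_{\eps e_1\pm e_2}$ of $\nu$. As $\eta\to0$, the optimal couplings from $\mu$ to $\nu_\pm$ converge to the unique optimal couplings of the two-point limits, which send $\eps e_1$ to $\eps e_1\pm e_2$. Hence $g=(T_{\nu_+}+T_{\nu_-})/2$ satisfies $\|g-\id\|_\mu\to0$, and $g=F_\mu(g_\sharp\mu)$. Separability thus fails for arbitrarily small $\eps$, with templates at distance about $1$. In particular, the midpoint in Theorem \ref{thm:midpoint} cannot be replaced by a template.
\end{remark}

\section{Appendix}

\subsection{Regularity of LOT at measures with bounded density}\label{sec:regularity}

We prove Theorem \ref{thm:stability} by the duality method of Letrouit and Manole \cite{LM}, using the weighted Bochner identity of Wang and Wang \cite{WW}. The new ingredient is a weight built from the target, which measures how far $\varphi_\mu$ is from being strongly convex. The density bound makes this weight logarithmically small along most lines.

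Until the last step of the proof, $\Omega$ is smooth and uniformly convex with $B(x_0,r_0)\subset\Omega\subset B(0,r_1)$, and $Y=B(0,R_1)$. A measure is \emph{regular} if it has a smooth positive density on $\overline Y$, so that Theorem \ref{thm:regularity} applies. Potentials have mean zero on $\Omega$. Constants $C$ depend only on $n,r_0,r_1,R_1,M$. We write
\[
D_\varphi(x,x')=\varphi(x)-\varphi(x')-\nabla\varphi(x')\cdot(x-x').
\]

Let $\rho$ be regular, let $H=D^2\varphi_\rho$, and let $f\in C^\infty(\overline\Omega)$ have mean zero. Solving a Neumann problem for $v$ gives a smooth field $X=X_{\rho,f}$ with
\[
X=H^{-1}\nabla v,\qquad-\dv X=f\ \text{ in }\Omega,\qquad X\cdot\mathbf n=0\ \text{ on }\partial\Omega .
\]
Note that $X=\nabla G\circ T_\rho$, where $G=v\circ T_\rho^{-1}$. The first lemma is a form of the linearization used in \cite{LM,WW}.

\begin{lemma}\label{lem:path}
Let $(\rho_s)_{s\in[0,1]}$ be regular measures with $W_2(\rho_s,\rho_{s'})\leq\eps|s-s'|$, and let $\varphi_s$ be their potentials. Then for all $s$,
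\[
\Big|\int f(\varphi_s-\varphi_0)\,d\sigma\Big|\leq\eps\sup_{s'}\|X_{\rho_{s'},f}\|_\sigma .
\]
\end{lemma}
\begin{proof}
Fix a regular $\rho$, and let $\rho'$ be regular with $W=W_2(\rho,\rho')$. Implied constants may depend on $\rho$ and $f$. Put $T=T_\rho$ and $T'=T_{\rho'}$. Let $S$ be the optimal map from $\rho$ to $\rho'$, and let $\psi$ be the Legendre transform of $\varphi_\rho$, which is smooth and strongly convex on $\overline Y$.

The maps $T'$ and $S\circ T$ have the same law, and $T'$ is optimal. Since $\nabla\psi\circ T=\id$, this gives $\int D_\psi(T',T)\,d\sigma\leq\int D_\psi(S\circ T,T)\,d\sigma$. Hence $\|T'-T\|_\sigma=O(W)$, as in \cite{manole}. Taylor expansion of both sides of $\int G\circ T'\,d\sigma=\int G\circ S\circ T\,d\sigma$ around $T$ now yields
\[
\int f(\varphi_{\rho'}-\varphi_\rho)\,d\sigma=\langle X,T'-T\rangle_\sigma=\langle X,S\circ T-T\rangle_\sigma+O(W^2).
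\]
Here $\|S\circ T-T\|_\sigma=W$. So at every $s$, the Dini derivatives of $s\mapsto\int f\varphi_s\,d\sigma$ are bounded in absolute value by $\eps\|X_{\rho_s,f}\|_\sigma$.
\end{proof}

The use of a small weight with a large Hessian in the next lemma is modeled on compactness estimates for the $\bar\partial$-Neumann problem \cite{catlin,mcneal}.

\begin{lemma}\label{lem:bochner}
Let $K\geq0$ and $\ell>0$. Let $b\geq0$ be smooth on $\overline\Omega$ with $D^2b\leq KH-I$. Then
\[
\|X\|_\sigma^2\leq5\,\|(\ell+b/\ell)f\|_\sigma^2+2K\langle HX,X\rangle_\sigma .
\]
\end{lemma}
\begin{proof}
Let $\Phi\geq0$ be smooth. Start from $\int\Phi f^2=\int X\cdot\nabla(\Phi f)$, and insert
\begin{align*}
X\cdot\nabla f&=\operatorname{tr}((DX)^2)-\dv((DX)X),\\
\nabla\Phi\cdot(DX)X&=X\cdot\nabla(\nabla\Phi\cdot X)-D^2\Phi\,X\cdot X .
\end{align*}
Integration by parts gives the identity \cite[(4)]{WW}:
\[
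\int_\Omega\Phi f^2=\int_\Omega\Big(\Phi\operatorname{tr}((DX)^2)-D^2\Phi\,X\cdot X+2f\,\nabla\Phi\cdot X\Big)-\int_{\partial\Omega}\Phi\,(DX)X\cdot\mathbf n .
\]
The trace is nonnegative because $DX=(D^2G\circ T_\rho)H$ is similar to a symmetric matrix. Since $X$ is tangential, $-(DX)X\cdot\mathbf n$ is the second fundamental form of $\partial\Omega$ at $X$, which is also nonnegative. Therefore
\begin{equation}\label{eq:bochner}
-\int_\Omega D^2\Phi\,X\cdot X\leq\int_\Omega\big(\Phi f^2+2|f|\,|\nabla\Phi\cdot X|\big).
\end{equation}
Take $\Phi=F(b)$ with $F(b)=b+\ell^2\log(1+b/\ell^2)$, and put $U=\ell+b/\ell$. Then $F\leq U^2$, $1\leq F'\leq2$ and $F''=-U^{-2}$. Consequently
\begin{align*}
-D^2\Phi\,X\cdot X&\geq|X|^2-2K\,HX\cdot X+U^{-2}(\nabla b\cdot X)^2,\\
2|f|\,|\nabla\Phi\cdot X|&\leq4U^2f^2+U^{-2}(\nabla b\cdot X)^2 .
\end{align*}
Substituting these in \eqref{eq:bochner} proves the lemma.
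\end{proof}

We now construct the weight. Let $\mu$ be regular with density at most $M$, and let $\varphi=\varphi_\mu$. For $K>0$ let $\Gamma_K$ be the convex envelope on $\overline\Omega$ of $\Theta_K=K\varphi-|x|^2/2$. Define
\[
\chi_K=\Theta_K-\Gamma_K,\qquad N^*(x)=\inf\{K>0:\chi_K(x)=0\}.
\]
The functions $K\varphi-r_1^2/2$ and $\Gamma_k+(K-k)\varphi$, for $k\leq K$, are convex minorants of $\Theta_K$. Hence $0\leq\chi_K\leq r_1^2/2$, and $\chi_K$ is nonincreasing in $K$.

The next two lemmas are related to Mooney's theorem that a convex function with $\det D^2\varphi\geq1$ is strictly convex off an $\mathcal H^{n-1}$-null set, and to its logarithmic refinements \cite{mooney1,mooney2}. Comparing a nonlocal second-order quantity with a pointwise one recalls \cite{DF}. The device of contracting toward finitely many points appears in \cite{CD}.

\begin{lemma}\label{lem:maximal}
$\int_\Omega N^*\,dx\leq C$.
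\end{lemma}
\begin{proof}
Let $N=\|(D^2\varphi)^{-1}\|$, and let $\psi$ be the Legendre transform of $\varphi$. The density bound is used only here:
\[
\int N\,d\sigma\leq\int\operatorname{tr}D^2\psi\,d\mu\leq M\int_{\partial Y}\nabla\psi\cdot\mathbf n\leq C .
\]
It is enough to prove, for each $K$, that
\begin{equation}\label{eq:level}
|\{\chi_K>0\}|\leq C|O|,\qquad O=\{x\in\Omega:N(x)>K/(144n)\},
\end{equation}
since integration over $K\in(0,\infty)$ then gives the lemma. We drop the index $K$ and consider only points $x\in\Omega$ at which $y(x)=\nabla\Gamma(x)$ exists.

For each $m$ fix a finite ordered $m^{-2}$-net of $\overline\Omega$. Given $e\in\{\pm e_1,\dots,\pm e_n\}$, let $z_m(x)$ be the first point of the net that maximizes $(y(x)+e/m)\cdot z-\Theta(z)$. If $z_m(x)\neq z_m(x')$, then adding the two maximality inequalities gives
\[
(y(x)-y(x'))\cdot(z_m(x)-z_m(x'))>0,
\]
where strictness comes from the rule for ties. Also $(y(x)-y(x'))\cdot(x-x')\geq0$. So for $\tau\in[1/3,2/3]$ the map $x\mapsto x_\tau=(1-\tau)x+\tau z_m(x)$ is injective. It is a homothety of ratio $1-\tau$ on each of finitely many Borel pieces, whence $|\{x:x_\tau\in O\}|\leq3^n|O|$. By Fubini's theorem, the set
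\[
A_{e,m}=\big\{x:|\{\tau\in[1/3,2/3]:x_\tau\in O\}|\geq1/6\big\}
\]
has measure at most $2\cdot3^n|O|$. By Fatou's lemma, \eqref{eq:level} follows once we show that each $x$ with $\chi(x)>0$ lies in $A_{e,m}$ for some $e$ and all large $m$.

Let $l$ be the tangent plane of $\Gamma$ at such an $x$, and let $Z=\{z\in\overline\Omega:\Theta(z)=l(z)\}$. By Carath\'eodory's formula for the envelope, $x$ lies in the convex hull of $Z$. Since $x\notin Z$, we have $r=\max_{z\in Z}|z-x|>0$. Choose $e$ and $z\in Z$ with $e\cdot(z-x)\geq r/\sqrt n$. Comparing $z_m=z_m(x)$ with a net point near $z$ gives
\[
\frac{e\cdot(z_m-x)}m-(\Theta-l)(z_m)\geq\frac r{m\sqrt n}-O(m^{-2}).
\]
As $\Theta\geq l$, we get $|z_m-x|\geq r/(2\sqrt n)$ for large $m$. We also get $(\Theta-l)(z_m)\to0$, and so $\operatorname{dist}(z_m,Z)\to0$.

The function $\tilde\varphi=\Theta-l+|\cdot-x|^2/2$ is nonnegative and has Hessian $KD^2\varphi$. It is at most $r^2/2$ on $Z$, hence also at $x$. For large $m$ it is at most $r^2$ at $z_m$. So $j(\tau)=\tilde\varphi(x_\tau)$ is convex on $[0,1]$ with values in $[0,r^2]$, and
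\[
\frac{Kr^2}{4n}\int_{1/3}^{2/3}\frac{d\tau}{N(x_\tau)}\leq j'(2/3)-j'(1/3)\leq6r^2 .
\]
By Markov's inequality, the set of $\tau\in[1/3,2/3]$ with $x_\tau\notin O$ has measure at most $1/6$. Thus $x\in A_{e,m}$.
\end{proof}

Fix a unit vector $e$. Let $\Omega'$ be the projection of $\Omega$ onto $e^\perp$. For $\xi\in\Omega'$ let $I_\xi=\Omega\cap(\xi+\RR e)$ be the corresponding chord.

\begin{lemma}\label{lem:lines}
For $K\geq2$,
\[
\int_{\Omega'}\sup_{I_\xi}\chi_K\,d\xi\leq\frac C{\log^2K}.
\]
\end{lemma}
\begin{proof}
Let $x,x'\in\Omega$ and $\lambda=\chi_K(x)>0$. If $N^*(x')<k\leq K$, then $\Theta_k$ lies above its tangent plane $l$ at $x'$. Hence $\lambda\leq\chi_k(x)\leq\Theta_k(x)-l(x)\leq kD_\varphi(x,x')$. In all cases, therefore,
\begin{equation}\label{eq:Nlower}
N^*(x')\geq\frac{\lambda}{D_\varphi(x,x')+\lambda/K}.
\end{equation}
Suppose that the chord $I_\xi$ through $x$ is longer than $2K^{-1/2}$. Replacing $e$ by $-e$ if necessary, we have $x+se\in\Omega$ for $s\in J=[K^{-1},K^{-1/2}]$. The function $D(s)=D_\varphi(x,x+se)$ satisfies
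\[
\frac{D(s)}{s^2}=\frac d{ds}\,\frac{\varphi(x+se)-\varphi(x)}s,
\]
so $\int_JD(s)s^{-2}ds\leq2R_1$. By Cauchy--Schwarz and \eqref{eq:Nlower},
\[
\frac{\log^2K}4\leq\int_J\frac{D(s)+\lambda/K}{s^2}\,ds\int_J\frac{ds}{D(s)+\lambda/K}\leq\frac{2R_1+\lambda}\lambda\int_{I_\xi}N^* .
\]
Since $\lambda\leq r_1^2/2$, such chords satisfy $\sup_{I_\xi}\chi_K\leq C(\log K)^{-2}\int_{I_\xi}N^*$. Lemma \ref{lem:maximal} bounds their total contribution.

The chord length is concave on $\Omega'$ and is somewhere at least $2r_0$. The remaining $\xi$ therefore form a set of measure at most $CK^{-1/2}$, on which we use $\chi_K\leq r_1^2/2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:stability}]
In Steps 1 and 2 we consider a path as in Lemma \ref{lem:path} such that $\rho_0$ has density at most $M$. We show that
\begin{equation}\label{eq:smooth}
\|\nabla\varphi_1-\nabla\varphi_0\|_\sigma\leq C\omega(\eps).
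\end{equation}
The left side is at most $2R_1$, so we may assume that $\eps$ is small.

\emph{Step 1: a bound for linear functionals.} Apply Lemmas \ref{lem:path} and \ref{lem:bochner} with $K=0$, $\ell=1$, $b=(r_1^2-|x|^2)/2$ and $f=\varphi_s-\varphi_0$. This recovers the estimate $\|\varphi_s-\varphi_0\|_\sigma\leq C\eps$ of \cite{openai,LM}. As the potentials are $R_1$-Lipschitz, it implies $\|\varphi_s-\varphi_0\|_\infty\leq C\eps^{2/(n+2)}$. Put
\[
K=\eps^{-1/(n+2)},\qquad\ell=1/\log K .
\]
For small $\eps$ we then have $K\|\varphi_s-\varphi_0\|_\infty\leq\ell^2$.

Define $\Theta_K,\Gamma_K,\chi_K$ from $\varphi_0$. The envelope $\Gamma_K\leq\Theta_K$ is a supremum of affine functions. It equals $\Theta_K$ on $\partial\Omega$ because $\Omega$ is strictly convex, so it is continuous on $\overline\Omega$. By smoothing a finite maximum of affine functions, we obtain a smooth convex $\tilde\Gamma$ with $\Gamma_K-\ell^2\leq\tilde\Gamma\leq\Gamma_K$. The functions
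\[
b_s=K\varphi_s-|x|^2/2-\tilde\Gamma+\ell^2
\]
satisfy $D^2b_s\leq KD^2\varphi_s-I$ and $0\leq b_s\leq\chi_K+3\ell^2$. Fix a unit vector $e$ and put $U(\xi)=4\ell+\ell^{-1}\sup_{I_\xi}\chi_K$. Then $\ell+b_s/\ell\leq U(\xi)$ on $I_\xi$, and Lemma \ref{lem:lines} gives
\begin{equation}\label{eq:U}
\int_{\Omega'}U\,d\xi\leq C\ell .
\end{equation}

Let $w\in C_c^\infty(\Omega)$ and $f=-\partial_ew$. With $X=X_{\rho_s,f}$ and $H=D^2\varphi_s$ we have $\int HX\cdot X=\int fv=\int w\,e\cdot HX$. By Cauchy--Schwarz,
\[
\int_\Omega HX\cdot X\leq\|w\|_\infty^2\int_\Omega\partial_e^2\varphi_s\leq C\|w\|_\infty^2 .
\]
Put $p=\partial_e(\varphi_1-\varphi_0)$. Lemmas \ref{lem:path} and \ref{lem:bochner} now yield
\begin{equation}\label{eq:functional}
\int_\Omega wp\leq C\eps\Big(\|U\partial_ew\|_{L^2(\Omega)}+\sqrt K\,\|w\|_\infty\Big).
\end{equation}
By mollification, this extends to bounded measurable $w$ with compact support in $\Omega$ and $\partial_ew\in L^2$.

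\emph{Step 2: choice of the test function.} We use a weighted form of the line-by-line interpolation of \cite{DM}. Let $d(\xi)=\int_{I_\xi}p^2$, and put
\[
\tau=\eps^{2/3}\ell^{-1/3},\qquad E=\{\xi\in\Omega':d(\xi)>\tau U(\xi)\}.
\]
On each chord, $p$ is a difference of two monotone functions bounded by $R_1$. Its extension by zero to the whole line is therefore bounded by $2R_1$ and has total variation at most $8R_1$.

For $\xi\notin E$ put $w=0$ on $I_\xi$. For $\xi\in E$ let $r=d(\xi)/(64R_1^2)$. Replace $p$ by zero within distance $2r$ of the ends of $I_\xi$, and let $w$ be the convolution of the result with a standard one-dimensional mollifier of radius $r$. Then $|w|\leq2R_1$ and $\int_{I_\xi}|w-p|\leq16R_1r$. Thus
\[
\int_{I_\xi}wp\geq\frac d2,\qquad U^2\int_{I_\xi}|\partial_ew|^2\leq\frac{CU^2d}{r^2}\leq\frac{CU^2}d\leq\frac{Cd}{\tau^2}.
\]
On $E$ the radius $r$ is bounded below by some $r_*>0$. So $w$ is supported in $\{x:x\pm r_*e\in\overline\Omega\}$, which is a compact subset of $\Omega$ by strict convexity.

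For $S=\int_Ed\,d\xi$, inequality \eqref{eq:functional} gives $S\leq C\eps(\sqrt S/\tau+\sqrt K)$. Hence $S\leq C(\eps^2/\tau^2+\eps\sqrt K)$. Off $E$ we use $d\leq\tau U$ and \eqref{eq:U}. Altogether,
\[
\int_\Omega p^2\leq C\big(\tau\ell+\eps^2/\tau^2+\eps\sqrt K\big)\leq C(\eps\ell)^{2/3},
\]
because $\eps\sqrt K\leq\eps^{7/8}$. Summing over the coordinate directions proves \eqref{eq:smooth}.

\emph{Step 3: approximation.} Let $\Omega$ and $\mu$ be as in the theorem. Assume first that $\rho$ is supported in $\overline B(0,2R)$. Put $\eps=W_2(\mu,\rho)$ and $R_1=2R+1$. Take a constant-speed Wasserstein geodesic from $\mu$ to $\rho$. Convolve it with a mollifier of radius $\eta<1$, and mix it with the uniform measure on $Y$, giving the latter weight $\eta$. Neither operation increases $W_2$-distances. We obtain a path as in Lemma \ref{lem:path} whose initial density is at most $M+1/|Y|$.

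Choose smooth uniformly convex domains $\Omega_\eta\to\Omega$ in the Hausdorff distance, with common $r_0,r_1$. Then \eqref{eq:smooth} holds with a constant independent of $\eta$. The endpoint potentials are $R_1$-Lipschitz. Along a subsequence they converge locally uniformly in $\Omega$, and their gradients converge almost everywhere. The limit gradients push $\sigma$ to $\mu$ and $\rho$, so they are $T_\mu$ and $T_\rho$. Dominated convergence gives the claim.

For general $\rho$ we truncate slopes, as in \cite{WW2}. Let $\tilde\varphi$ be the supremum of the affine minorants of $\varphi_\rho$ on $\Omega$ whose slopes have norm at most $2R$. Let $\tilde\rho=\nabla\tilde\varphi_\sharp\sigma$, which is supported in $\overline B(0,2R)$. Where $|T_\rho|\leq2R$ we have $T_{\tilde\rho}=T_\rho$ almost everywhere. Elsewhere $|T_{\tilde\rho}-T_\rho|\leq4(|T_\rho|-R)$. Since $\int(|y|-R)_+^2\,d\rho\leq W_2(\mu,\rho)^2$, we obtain
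\[
\|T_{\tilde\rho}-T_\rho\|_\sigma\leq4W_2(\mu,\rho),\qquad W_2(\mu,\tilde\rho)\leq5W_2(\mu,\rho).
\]
Applying the previous case to $\tilde\rho$ finishes the proof.
\end{proof}

\subsection{Set-up for the separability proofs}\label{sec:setup}

Let $\GG,\GG'$ be as in Definition \ref{def:sufficient}. Let $\HH$ be the set of $h\in\E_R$ with $\|g-h\|_\mu\leq\eps$ for some $g\in\GG$, and define $\HH'$ in the same way from $\GG'$ and $\nu$. Both sets are convex. By \eqref{eq:push} and \eqref{eq:apart},
\begin{equation}\label{eq:cores}
W_2(h_\sharp\mu,h'_\sharp\nu)>\delta-2\eps\qquad(h\in\HH,\ h'\in\HH').
\end{equation}
We use the following fact in a Hilbert space. If all points $z$ of a nonempty convex set have norm at least $d>0$, then the normalized least-norm point $w$ of its closure satisfies $\langle w,z\rangle\geq d$ for all such $z$.

For the linear thresholds we use only $n+2$ linear features, and we need only one-sided control of the last one. Take $R=\infty$. After composing the elements of $\GG$ and $\GG'$ on the right with fixed elements of $\E_\infty$, we may assume $\mu=\bar\mu$ and $\nu=\bar\nu$. Let $\Delta$ and $u_1$ be as in Remark \ref{rem:constant}. Put $u_2=(T_\nu-T_\mu)/\Delta$, or $u_2=0$ if $\Delta=0$. Define
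\[
m(\rho)=\int T_\rho\,d\sigma,\qquad p(\rho)=\langle u_1,T_\rho\rangle_\sigma,\qquad q(\rho)=\langle u_2,T_\rho\rangle_\sigma .
\]
Both $u_1$ and $u_2$ have mean zero. So $p$ and $q$ are unchanged by shifts of $\rho$, and are multiplied by $c$ under scaling by $c$. Since $\|T_\mu\|_\sigma=\|T_\nu\|_\sigma=1$, we have $q(\nu)=-q(\mu)=\Delta/2$.

The number $p(\rho)$ is the maximum of $\int u_1(x)\cdot y\,d\pi$ over couplings of $\sigma$ and $\rho$. Gluing couplings shows that $p$ is $1$-Lipschitz for $W_2$. Moreover, $W_2^2$ is the squared distance of the means plus the squared distance of the centered measures. Hence $(m,p):\PP\to\RR^{n+1}$ is $1$-Lipschitz. Finally $0<p(\mu),p(\nu)\leq1$, because the product coupling has value $0$ and is not optimal by Theorem \ref{thm:brenier}.

\begin{lemma}\label{lem:features}
Let $\beta,L\geq0$ be such that, for all $\rho\in\PP$,
\begin{equation}\label{eq:onesided}
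q(\rho)\geq\beta-LW_2(\rho,\nu),\qquad q(\rho)\leq-\beta+LW_2(\rho,\mu).
\end{equation}
For $h(x)=cx+a$ and $h'(x)=c'x+a'$ in $\E_\infty$, put
\[
V(h,h')=\big(a'-a,\ c'p(\nu)-cp(\mu),\ (c+c')\beta\big)\in\RR^{n+2}.
\]
Suppose that $W_2(h_\sharp\mu,h'_\sharp\nu)\leq\Lambda|V(h,h')|$ for all $h,h'$. Then every $\delta>(2+2\Lambda\sqrt{1+L^2})\eps$ is sufficient.
\end{lemma}
\begin{proof}
The set $V(\HH\times\HH')$ is convex. By \eqref{eq:cores}, its points have norm at least $d=(\delta-2\eps)/\Lambda$. Let $(b,s,t)$ be the normalized least-norm point of its closure. The last coordinate of $V$ is nonnegative, so $t\geq0$. Put $w=b+su_1+tu_2$.

Let $\rho\in\GG\star\mu$ and $\rho'\in\GG'\star\nu$. They are within $\eps$ of $h_\sharp\mu$ and $h'_\sharp\nu$ for some $h\in\HH$ and $h'\in\HH'$. Applying \eqref{eq:onesided} to $(h')^{-1}_\sharp\rho'$ and $h^{-1}_\sharp\rho$ gives $q(\rho')\geq c'\beta-L\eps$ and $q(\rho)\leq-c\beta+L\eps$. Since $t\geq0$,
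\begin{align*}
\langle w,T_{\rho'}-T_\rho\rangle_\sigma&\geq(b,s,t)\cdot V(h,h')-2\eps\big(|(b,s)|+Lt\big)\\
&\geq d-2\eps\sqrt{1+L^2}>0 .\qedhere
\end{align*}
\end{proof}

\subsection{Proofs of Section \ref{sec:geometry}}\label{sec:proofs}

\begin{proof}[Proof of Theorems \ref{thm:isometry} and \ref{thm:uniform}]
Let $h(x)=cx+a$ be in $\E_R$ and let $\|g-h\|_\mu\leq\eps$. Apply Theorem \ref{thm:stability} to $(h^{-1}\circ g)_\sharp\mu$. With \eqref{eq:basic} and the monotonicity properties of $\omega$, this gives
\begin{equation}\label{eq:tube}
\|T_{g_\sharp\mu}-h\circ T_\mu\|_\sigma\leq Cc\,\omega(\eps/c)\leq C_1\omega(\eps),\qquad C_1=CR .
\end{equation}
For $h_1,h_2\in\E_R$, the map $h_2\circ h_1^{-1}$ is the gradient of a convex function. Hence $\|h_1\circ T_\mu-h_2\circ T_\mu\|_\sigma=W_2({h_1}_\sharp\mu,{h_2}_\sharp\mu)$. By the triangle inequality, the error in Theorem \ref{thm:isometry} is at most $2C_1\omega(\eps)+2\eps$. It is nonnegative by \eqref{eq:basic}.

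For Theorem \ref{thm:uniform}, take $\delta=(2C_1+3)\omega(\eps)$. The set
\[
\{h'\circ T_\nu-h\circ T_\mu:h\in\HH,\ h'\in\HH'\}
\]
is convex. By \eqref{eq:basic} and \eqref{eq:cores}, its points have norm at least $\delta-2\eps$. Let $w$ be the normalized least-norm point of its closure. Using \eqref{eq:tube} for both templates, we find for all $g\in\GG$ and $g'\in\GG'$ that
\[
\langle w,T_{g'_\sharp\nu}-T_{g_\sharp\mu}\rangle_\sigma\geq\delta-2\eps-2C_1\omega(\eps)\geq\omega(\eps).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:linear}]
The radius $r$ of Remark \ref{rem:constant} exists by continuity of $F_\sigma$. We check the hypotheses of Lemma \ref{lem:features} with
\[
\beta=\Delta/4,\qquad L=1+2/r,\qquad\Lambda=3/\kappa .
\]
If $\Delta=0$, then \eqref{eq:onesided} is trivial. Otherwise let $W=W_2(\rho,\nu)$. For $W<r$ we have $q(\rho)\geq q(\nu)-\Delta/4=\beta$. For $W\geq r$ we use $\beta\leq1/2$ to get
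\[
q(\rho)\geq-\|T_\rho\|_\sigma\geq-1-W\geq\beta-LW .
\]
The inequality at $\mu$ is symmetric.

Write $V(h,h')=(a'-a,P,Q)$. Then
\[
P=(c'-c)\kappa+\tfrac12(c+c')\big(p(\nu)-p(\mu)\big),\qquad|p(\nu)-p(\mu)|\leq\Delta .
\]
So $\kappa|c'-c|\leq|P|+2Q$. Also $cc'\Delta^2\leq4Q^2$ and $0<\kappa\leq1$. By \eqref{eq:basic},
\[
W_2(h_\sharp\mu,h'_\sharp\nu)^2\leq|a'-a|^2+(c'-c)^2+cc'\Delta^2\leq9\kappa^{-2}|V(h,h')|^2 .
\]
Lemma \ref{lem:features} now gives the constant in Remark \ref{rem:constant}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:midpoint}]
Let $Z''=(Z+Z')/2$. By the triangle inequality, the couplings $(Z'',Z)$ and $(Z'',Z')$ are optimal. Hence $Z=T_\mu(Z'')$ and $Z'=T_\nu(Z'')$. With $\beta=\Delta/2$ it follows that
\[
W_2(\mu,\nu)=2\beta,\qquad T_\mu=\id-\beta u_2,\qquad T_\nu=\id+\beta u_2 .
\]
Since $T_\mu$ and $T_\nu$ have equal norms, $\langle\id,u_2\rangle_\sigma=0$. Also $\sigma$ is centered. Thus $V(h,h')$ lists the coordinates of $h'\circ T_\nu-h\circ T_\mu$ in an orthonormal system, and we may take $\Lambda=1$.

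It remains to prove \eqref{eq:onesided} with $L=3$, and we may assume $\beta>0$. Let $W=W_2(\rho,\nu)$ and $z=T_\rho-\id$. Then
\[
\|z\|_\sigma=W_2(\sigma,\rho)\leq\beta+W,\qquad\|z+\beta u_2\|_\sigma\geq W_2(\rho,\mu)\geq|2\beta-W| .
\]
Expanding the second norm gives
\[
2\beta\,q(\rho)=2\beta\langle z,u_2\rangle_\sigma\geq(2\beta-W)^2-(\beta+W)^2-\beta^2=2\beta(\beta-3W).
\]
The inequality at $\mu$ is symmetric. Since $2+2\sqrt{10}<9$, Lemma \ref{lem:features} concludes the proof.
\end{proof}

\end{document}
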